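# A Simpler Proof of the Limit Theorem for Semi-Supervised Risk Prediction with Imperfect Survival Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When disease onset is recorded only through noisy proxies, a risk model can be fitted by correcting an estimator built from a few current status labels with a rank score computed on the whole cohort. Chan, Hou, Wang and Cai (2021) introduced this estimator and derived its normal limit, which collapses to a line when the unlabeled data dominate. We give a simpler, self-contained proof. Conditioning on the follow-up times makes the estimated censoring weights nonrandom. One Taylor expansion, taken jointly in the bandwidth and the direction, then linearizes the score, and the single index structure centers its leading term. No theory of U-processes or of rank estimators is needed. The proof covers the original estimator, both sampling regimes and all the original bandwidths. We state the regularity conditions explicitly and correct some constants.

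## 1 Introduction

Electronic health records follow large cohorts, but they rarely show when a disease began. The date of a first diagnostic code is a noisy substitute. Chart review is more reliable, yet it is affordable only for a few patients and often reveals only whether onset preceded the end of follow-up. Chan et al. (2021), henceforth CHWC, combined these two sources in a semi-supervised (SS) estimator for the semiparametric transformation model.

Regression with current status data has been studied by Huang (1996) and Rossini and Tsiatis (1996), and kernel estimating equations of the relevant type by Severini and Staniswalis (1994) and Carroll et al. (1997). Rank correlation estimation goes back to Han (1987) and Sherman (1993). Cai and Cheng (2008) added censoring weights, and Zhang et al. (2013) analyzed a smoothed version through Sherman's expansion. Recently, Zhou et al. (2026) developed SS augmentation for doubly censored data, using working models in place of a rank score.

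The only derivation of the CHWC limit theorem known to us is the original one. It takes consistency of the initial estimator from Carroll et al. (1997). It relates the score to a smoothed rank correlation, relates that to the unsmoothed one, and invokes the quadratic expansion of Sherman and of Cai and Cheng. It then expands the estimated censoring distribution in a triple sum. The remainders are controlled by the U-process theory of Nolan and Pollard (1987).

We work with the score directly. Given the follow-up times, its weights are fixed functions, and its leading term is centered whatever those functions are. The censoring distribution therefore never has to be expanded. The other devices are familiar: projection of a kernel U-statistic followed by a change of variables (Powell et al., 1989), and linearization after a preliminary $n^{-1/4}$ rate (Newey, 1994). The form of the influence function of the score is that found by Sherman (1993).

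Section 2 describes the estimator and states the theorem. Section 3 discusses its scope. The proofs are in the appendices.

## 2 Methods

Consider $N$ independent and identically distributed subjects with onset time $T$, follow-up time $C$, covariates $Z\in\mathbb R^p$, $p\ge2$, and surrogate times $Y_1,\dots,Y_K$. For everyone we observe $Z$, $C$, $X_k=Y_k\wedge C$ and $\Delta_k=I(Y_k\le C)$. For the first $n$ subjects we also observe $\delta=I(T\le C)$. Let $n\to\infty$ and $n/N\to\rho\in[0,1]$. The model is
$$
P(T\le t\mid Z)=g\{H_0(t)+\beta_0^\top Z\},\qquad Y_k\perp Z\mid T\quad(k=1,\dots,K), \tag{1}
$$
where $g$ is a known distribution function and $H_0$ is an unknown increasing function. The second part of (1) follows from the CHWC error model $\mathcal H(Y_k)=\mathcal H(T)+\epsilon_k$, whatever the transformation $\mathcal H$ and the distribution of the independent error $\epsilon_k$.

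Write $b_0=\beta_0/|\beta_0|$, $S=b_0^\top Z$ and $G(t)=P(C\ge t)$. A prime on a random variable denotes an independent copy, and $0/0=0$. We smooth with $\mathbb K_h(x)=h^{-1}\mathbb K(x/h)$, where $\mathbb K$ is a symmetric Lipschitz density with finite variance. The bandwidths are $h=n^{-\nu}$ and $h'=N^{-\nu'}$, with $\nu,\nu'\in(1/4,1/2)$.

CHWC give no list of regularity conditions. We use the following ones, which are discussed in Section 2.2.

**(C1)** $C$ is independent of $(Z,T,Y_k)$ for each $k$. Its density $f_C$ is positive and continuously differentiable on its support $\mathcal C=[\tau_0,\tau]$, and $H_0$ is Lipschitz there. Also $g'>0$, and $g'$ and $g''$ are bounded.

**(C2)** $Z$ has moments of all orders and a nonsingular covariance matrix, and $\beta_0$ is interior to a closed ball $\Theta$.

**(C3)** Some coefficient, say $\beta_{01}$, is nonzero, and $(Z,T)$ has a density $f(z,t)$ with respect to a product measure $dz_1\,\lambda(dz_{-1},dt)$. This density is twice continuously differentiable in $z_1$, and $\bar f=\sup_{z_1}(1+|z|)^3\max_{r\le2}|\partial_{z_1}^rf|$ is $\lambda$-integrable.

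**(C4)** Each $\pi_k=P(Y_k<Y_k',\,Y_k<\tau)$ is positive. With
$$
\sigma_N^2=\max_kE\big[(1+|Z|^2)\min\{N,1/G(Y_k)\}\,I(Y_k<\tau)\big],
$$
either (i) $\sigma_N$ is bounded, or (ii) $\sigma_N^2=O(\log N)$ and $n\log N/N\to0$.

### 2.1 Estimation

The initial estimator $\hat\beta_\delta$ is the $\beta$-component of a solution, with $\beta\in\Theta$, of
$$
\sum_{i=1}^nZ_i[\delta_i-g\{H(C_i)+\beta^\top Z_i\}]=0,\qquad
\sum_{i=1}^n\mathbb K_h(C_i-t)[\delta_i-g\{H(t)+\beta^\top Z_i\}]=0\quad(t\in\mathcal C). \tag{2}
$$
Put $\eta=H_0(C)+\beta_0^\top Z$ and
$$
a_0(t)=Eg'\{H_0(t)+\beta_0^\top Z\},\qquad \bar z(t)=E[Zg'\{H_0(t)+\beta_0^\top Z\}]/a_0(t),
$$
$$
\mathbb B=E[\{Z-\bar z(C)\}^{\otimes2}g'(\eta)],\qquad U=\mathbb B^{-1}\{Z-\bar z(C)\}\{\delta-g(\eta)\},\qquad \Sigma=\operatorname{var}(U).
$$
By (C1) and (C2), no nontrivial linear combination of $Z-\bar z(C)$ vanishes almost surely. Hence $\mathbb B$ and $\Sigma$ are positive definite.

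**Proposition 1.** *Under (C1) and (C2), a solution of (2) exists with probability tending to one, and any solution satisfies*
$$
\hat\beta_\delta-\beta_0=n^{-1}\sum_{i=1}^nU_i+o_p(n^{-1/2}).
$$

Let $\hat G(t)=N^{-1}\sum_{i=1}^NI(C_i\ge t)$. The rank score of the $k$th surrogate is
$$
\hat{\mathbf S}_k(b)=\frac{\sum_{i,j\le N}(Z_i-Z_j)\mathbb K_{h'}\{b^\top(Z_i-Z_j)\}w_{kij}}{\sum_{i,j\le N}w_{kij}},\qquad
w_{kij}=\frac{I(X_{ki}<X_{kj})\Delta_{ki}}{\hat G(X_{ki})^2}. \tag{3}
$$
Let $Q_k(b)=P(b^\top Z>b^\top Z'\mid Y_k<Y_k',\,Y_k<\tau)$ and $A_k=\nabla^2Q_k(b_0)$. Write $f_S$ for the density of $S$, $m(s)=E(Z\mid S=s)$, and $F_k(\cdot\mid s)$ for the law of $Y_k$ given $S=s$. Define
$$
\xi_{ki}=\frac{f_S(S_i)}{\pi_k}\{Z_i-m(S_i)\}\int\omega_{ki}(y)\,dF_k(y\mid S_i),\qquad
\omega_{ki}(y)=\operatorname{sign}(y-Y_{ki})\frac{I(y\wedge Y_{ki}\le C_i)}{G(y\wedge Y_{ki})}. \tag{4}
$$

**Proposition 2.** *Under (C1)–(C4), $A_k$ exists and $A_kb_0=0$. Let $\hat b=b_0+O_p(n^{-1/2})$ depend on the data in any way. Under (C4)(i), $\xi_{ki}$ has mean zero and finite variance, and*
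$$
\hat{\mathbf S}_k(\hat b)=A_k(\hat b-b_0)+N^{-1}\sum_{i=1}^N\xi_{ki}+o_p(n^{-1/2}).
$$
*Under (C4)(ii), the expansion holds with the sum omitted.*

Take $\hat b=\hat\beta_\delta/|\hat\beta_\delta|$. Stack the $\hat{\mathbf S}_k(\hat b)$, $\xi_{ki}$ and $A_k/|\beta_0|$ over $k$ to form $\hat{\mathbf S}$, $\xi_i$ and $D$. For a matrix $P$ that selects coordinates of $\hat{\mathbf S}$, the asymptotic regression coefficient of $\hat\beta_\delta$ on $P\hat{\mathbf S}$ is
$$
W(P)=(\Sigma D^\top+\rho\Sigma_{U\xi})P^\top\big[P\{D\Sigma D^\top+\rho(\Sigma_\xi+D\Sigma_{U\xi}+\Sigma_{U\xi}^\top D^\top)\}P^\top\big]^{-1}. \tag{5}
$$
Here $\Sigma_\xi=\operatorname{var}(\xi_i)$ and $\Sigma_{U\xi}=\operatorname{cov}(U_i,\xi_i)$, and the terms multiplied by $\rho$ are absent when $\rho=0$.

The estimator averages over a family $\mathcal P$ of selections, specified below in terms of the support $J$ of $\beta_0$. Let $\hat{\mathcal P}$ be the same family with $J$ replaced by $\{j:|\hat\beta_{\delta,j}|>c_n\}$, where $c_n\to0$ and $\sqrt n\,c_n\to\infty$. As in CHWC, we suppose that the inverse in (5) exists for $P\in\mathcal P$ and that $\hat W(P)$ is any consistent estimator of $W(P)$. Set
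$$
\hat\beta_{\rm SSL}=\hat\beta_\delta-\frac1{|\hat{\mathcal P}|}\sum_{P\in\hat{\mathcal P}}\hat W(P)P\hat{\mathbf S},\qquad
\bar W=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}W(P)P,\qquad M=I_p-\bar WD.
$$

#### 2.1.1 Optimal Combination when $n\asymp N$

Here $\mathcal P=\{P_j:j\in J\}$, where $P_j$ deletes the $j$th coordinate of each of the $K$ scores.

**Theorem 1(a).** *Under (C1)–(C4), if $\rho>0$, then*
$$
\sqrt n(\hat\beta_{\rm SSL}-\beta_0)=n^{-1/2}\sum_{i=1}^nMU_i-\rho^{1/2}N^{-1/2}\sum_{i=1}^N\bar W\xi_i+o_p(1)\rightsquigarrow N(0,\Sigma_{\rm SSL}),
$$
*where* $\Sigma_{\rm SSL}=M\Sigma M^\top+\rho\big(\bar W\Sigma_\xi\bar W^\top-M\Sigma_{U\xi}\bar W^\top-\bar W\Sigma_{U\xi}^\top M^\top\big)$.

#### 2.1.2 Optimal Combination when $n\ll N$

Here $\mathcal P=\{P_{k,j}:k\le K,\ j\in J\}$, where $P_{k,j}$ keeps only the $k$th score and deletes its $j$th coordinate.

**Theorem 1(b).** *Under (C1)–(C4), if $\rho=0$, then*
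$$
\sqrt n(\hat\beta_{\rm SSL}-\beta_0)=\frac{\beta_0\beta_0^\top\Sigma^{-1}}{\beta_0^\top\Sigma^{-1}\beta_0}\,n^{-1/2}\sum_{i=1}^nU_i+o_p(1)\rightsquigarrow N\Big(0,\frac{\beta_0\beta_0^\top}{\beta_0^\top\Sigma^{-1}\beta_0}\Big).
$$
*In particular, $v^\top\hat\beta_{\rm SSL}=o_p(n^{-1/2})$ whenever $v^\top\beta_0=0$.*

The last statement is the "space collapse" of CHWC.

### 2.2 Conditions and Constants

Conditions (C1)–(C3) make precise the independence and smoothness used by CHWC. Like their uniform bound on the estimate of $H_0$, condition (C1) requires $H_0$ to be finite on $\mathcal C$. Condition (C3) allows the other covariates to be discrete. It holds, for instance, for Gaussian $Z$ with a logit, probit or complementary log-log link.

Condition (C4)(i) holds if $G$ is bounded away from zero at the observed surrogate events, which CHWC use tacitly when they replace $\hat G$ by $G$. Some condition of this kind is unavoidable. Suppose that $Y_k$ can exceed $\tau$ and has a conditional density bounded above and below near $\tau$. Since $G(t)\asymp\tau-t$, we have $\int^\tau dF_k/G=\infty$, and the integral in (4) has infinite second moment. Unless $Z$ is a function of $S$, the matrix $\Sigma_\xi$ then does not exist, and $N^{-1}\sum_i\xi_i$ is not $O_p(N^{-1/2})$. Alternative (ii) shows that the collapse survives this logarithmic divergence when $n\log N/N\to0$. One can also enforce (i) by ignoring surrogate events after a fixed time before $\tau$. This replaces those values of $Y_k$ by $\infty$ and preserves (1).

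Theorem 1 gives displays (14), (15), (19) and (20) of the arXiv version of CHWC, with corrected constants. Those displays carry a factor 2 in the expansion and 4 in the covariance. The factor is spurious: with zero weights, their (14) would contradict Proposition 1. We have also corrected a sign in $\Sigma_{\rm SSL}$ and the normalization of the score, whose denominator, divided by $N^2$, tends to $\pi_k$ and not to $1/2$.

## 3 Discussion

The labels enter the proof only through Proposition 1. The surrogates enter only through the conditional independence in (1), so neither $\mathcal H$ nor the error distribution needs to be smooth. The same independence explains why (4) has no term for the estimation of $G$.

Like the original statement, Theorem 1 takes consistent weights $\hat W(P)$ as given. CHWC also propose perturbation resampling for computing weights and confidence intervals. The validity of that procedure is a separate question, which we do not address.

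## References

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 137–224.

Cai, T. and Cheng, S. (2008). Robust combination of multiple diagnostic tests for classifying censored event times. *Biostatistics* 9, 216–233.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92, 477–489.

Chan, S. F., Hou, J., Wang, X. and Cai, T. (2021). Risk prediction with imperfect survival outcome information from electronic health records. arXiv:2103.04409.

de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* 20, 1877–1892.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 303–316.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24, 540–568.

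Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* 15, 780–799.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Rossini, A. J. and Tsiatis, A. A. (1996). A semiparametric proportional odds regression model for the analysis of current status data. *J. Amer. Statist. Assoc.* 91, 713–721.

Severini, T. A. and Staniswalis, J. G. (1994). Quasi-likelihood estimation in semiparametric models. *J. Amer. Statist. Assoc.* 89, 501–511.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61, 123–137.

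Zhang, J., Jin, Z., Shao, Y. and Ying, Z. (2013). Statistical inference on transformation models: a self-induced smoothing approach. arXiv:1302.6651.

Zhou, J., Wang, E. and Wang, X. (2026). Semi-supervised method for risk prediction with doubly censored EHR data. arXiv:2605.08046.

# Supplementary Material

## Appendix A. Single Index Structure and Moment Bounds

By (1), the law of $Y_k$ given $Z$ is a fixed transition kernel applied to the law of $T$ given $Z$. The latter depends only on $S$. Hence
$$
Y_k\perp Z\mid S. \tag{A.1}
$$

Write $\|\cdot\|_q$ for the $L^q$ norm, $q\ge2$, and $\lesssim$ for inequality up to a constant that may depend on $q$. For independent $x_i$, independent random signs $\varepsilon_i$ and constants $a_i$, we use three classical inequalities:

- Rosenthal (1970): $\|\sum(x_i-Ex_i)\|_q\lesssim(\sum Ex_i^2)^{1/2}+(\sum E|x_i|^q)^{1/q}$.
- Symmetrization: $\|\sum(x_i-Ex_i)\|_q\le2\|\sum\varepsilon_ix_i\|_q$.
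- Khintchine: $\|\sum\varepsilon_ia_i\|_q\lesssim(\sum a_i^2)^{1/2}$.

Vectors are treated coordinatewise. The next two lemmas are standard, and we prove them for completeness.

**Lemma A1.** *Let $a,c>0$, and let $R_n(\theta)$ be a random function on a compact convex subset of $\mathbb R^d$ with Lipschitz constant $O_p(n^c)$. Suppose that $\sup_\theta\|R_n(\theta)\|_q\lesssim n^{c/q-a}$ for every $q$. Then $\sup_\theta|R_n(\theta)|=o_p(n^{-a'})$ for every $a'<a$.*

*Proof.* Passing to a grid of mesh $n^{-c-a}$ costs $O_p(n^{-a})$. The maximum over the grid has $L^q$ norm $\lesssim n^{\{d(c+a)+c\}/q-a}$. Take $q$ large. ∎

Let $\psi_{ij}$ be a function of the $i$th and $j$th of some independent variables, and let $E_i$ integrate out the $i$th. Hoeffding's decomposition is the identity
$$
\sum_{i\ne j}\psi_{ij}=\sum_{i\ne j}(E_i\psi_{ij}+E_j\psi_{ij}-E\psi_{ij})+R,\qquad R=\sum_{i\ne j}(1-E_i)(1-E_j)\psi_{ij}. \tag{A.2}
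$$

**Lemma A2** (cf. de la Peña, 1992). $\|R\|_q\lesssim\big\|(\sum_{i\ne j}\psi_{ij}^2)^{1/2}\big\|_q$.

*Proof.* As in Bourgain and Tzafriri (1987), $R$ is four times the average, over all index sets $I$, of the same sum restricted to $i\in I$, $j\notin I$. Fix $I$. Symmetrize the variables in $I$ given the others, and then the variables outside $I$. This bounds the norm of the restricted sum by $4\|\sum_{i\in I,j\notin I}\varepsilon_i\varepsilon_j\psi_{ij}\|_q$. Given the data, the inequalities of Khintchine and Minkowski yield
$$
\Big\|\sum_{i\in I,j\notin I}\varepsilon_i\varepsilon_j\psi_{ij}\Big\|_q^2\lesssim\sum_{i\in I}\Big\|\sum_{j\notin I}\varepsilon_j\psi_{ij}\Big\|_q^2\lesssim\sum_{i\ne j}\psi_{ij}^2. \qquad ∎
$$

## Appendix B. Asymptotic Property of the Initial Estimator

We prove Proposition 1. Let $f_h(t)=E\mathbb K_h(C-t)$, which is bounded away from zero on $\mathcal C$, and let $\ell_i(t)=\mathbb K_h(C_i-t)/f_h(t)$. Then
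$$
E\ell_i(t)=1,\qquad \ell_i(t)\lesssim1/h,\qquad E\{\ell_i(t)|C_i-t|\}\lesssim h.
$$
Fix $r_n=n^{-\kappa}$ with $1/4<\kappa<\min\{\nu,(1-\nu)/2\}$, so that $r_n^2=o(n^{-1/2})$. The function $F_T(t)=P(T\le t)$ is Lipschitz on $\mathcal C$.

Let $\phi(Z)$ be any of $g(a+\beta^\top Z)$, $g'(a+\beta^\top Z)$, $Zg'(a+\beta^\top Z)$ and $1+|Z|^2$. By Rosenthal's inequality, the two averages below differ from their means by $O\{(nh)^{-1/2}\}$ in every $L^q$. Lemma A1 and the independence of $C$ from $(Z,T)$ therefore give
$$
n^{-1}\sum_i\ell_i(t)\phi(Z_i)=E\phi(Z)+O_p(r_n),\qquad n^{-1}\sum_i\ell_i(t)\delta_i=F_T(t)+O_p(r_n), \tag{A.3}
$$
uniformly over $t\in\mathcal C$, $\beta\in\Theta$ and bounded $a$.

**A preliminary rate.** Define $H(t,\beta)$ by $Eg\{H(t,\beta)+\beta^\top Z\}=F_T(t)$. Since $g'>0$, it is bounded and Lipschitz on $\mathcal C\times\Theta$, and $H(t,\beta_0)=H_0(t)$. The second equation in (2) is monotone in $H(t)$. By (A.3), with probability tending to one it has a unique root $\hat H(t,\beta)$, continuous in $\beta$, and $\hat H(t,\beta)=H(t,\beta)+O_p(r_n)$ uniformly.

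Substitute this root into the first equation, divide by $n$, and call the left side $\Psi_n(\beta)$. Put $\eta_\beta=H(C,\beta)+\beta^\top Z$. Lemma A1, now for an ordinary average, gives uniformly on $\Theta$
$$
\Psi_n(\beta)=\Psi(\beta)+O_p(r_n),\qquad \Psi(\beta)=E[Z\{g(\eta)-g(\eta_\beta)\}].
$$
Because $E\{g(\eta)-g(\eta_\beta)\mid C\}=0$, there is a $c>0$ such that
$$
-(\beta-\beta_0)^\top\Psi(\beta)=E[(\eta_\beta-\eta)\{g(\eta_\beta)-g(\eta)\}]\ge c|\beta-\beta_0|^2.
$$
For the inequality, restrict the nonnegative integrand to $|Z|\le L$, with $L$ so large that $\operatorname{var}(Z\mid|Z|\le L)$ is nonsingular. There $g'$ is bounded below between $\eta$ and $\eta_\beta$, and $\eta_\beta-\eta$ is $(\beta-\beta_0)^\top Z$ plus a function of the independent variable $C$.

Thus $\Psi_n$ points inward on a small sphere about $\beta_0$ with probability tending to one, and it has a zero by Brouwer's theorem. The same inequality shows that any zero in $\Theta$ has $u=\hat\beta_\delta-\beta_0=O_p(r_n)$. Hence also $d(t)=\hat H(t,\hat\beta_\delta)-H_0(t)=O_p(r_n)$ uniformly.

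**Linearization.** Let $e_i(t)=\delta_i-g\{H_0(t)+\beta_0^\top Z_i\}$. By Taylor's formula and (A.3), the equations (2) become
$$
n^{-1}\sum_jZ_je_j(C_j)=n^{-1}\sum_jZ_jg'(\eta_j)\{d(C_j)+Z_j^\top u\}+O_p(r_n^2),
$$
$$
n^{-1}\sum_i\ell_i(t)e_i(t)=a_0(t)\{d(t)+\bar z(t)^\top u\}+O_p(r_n^2),
$$
the second uniformly in $t$. Eliminate $d$, noting that $n^{-1}\sum_jZ_jg'(\eta_j)\{Z_j-\bar z(C_j)\}^\top=\mathbb B+O_p(n^{-1/2})$. This gives
$$
\mathbb Bu=n^{-1}\sum_jZ_je_j(C_j)-n^{-2}\sum_{i,j}\psi_{ij}+o_p(n^{-1/2}),\qquad
\psi_{ij}=\frac{Z_jg'(\eta_j)}{a_0(C_j)}\ell_i(C_j)e_i(C_j). \tag{A.4}
$$

**The double sum.** Since $\|\psi_{ij}\|_2\lesssim1/h$, the diagonal and the term $R$ in (A.2) contribute $O_p\{1/(nh)\}=o_p(n^{-1/2})$. Since $E\{e_i(t)\mid C_i\}=F_T(C_i)-F_T(t)$, we have $|E_i\psi_{ij}|\lesssim h|Z_j|$. Also
$$
E_j\psi_{ij}=\int_{\mathcal C}\bar z(t)e_i(t)\mathbb K_h(C_i-t)\frac{f_C(t)}{f_h(t)}\,dt\longrightarrow\bar z(C_i)e_i(C_i)
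$$
boundedly and almost surely, and the limit has mean zero. Chebyshev's inequality now gives
$$
n^{-2}\sum_{i,j}\psi_{ij}=n^{-1}\sum_i\bar z(C_i)e_i(C_i)+E\psi_{12}+o_p(n^{-1/2}).
$$
Put $\gamma=\bar z/f_h$. Its total variation on $\mathcal C$ is bounded uniformly in $h$, because $\bar z$ is Lipschitz and convolution does not increase the total variation of $f_C$. Averaging the integral for $E\psi_{12}$ with its copy with $s$ and $t$ exchanged, we find
$$
|E\psi_{12}|=\frac12\Big|\iint_{\mathcal C^2}\{\gamma(t)-\gamma(s)\}\{F_T(s)-F_T(t)\}\mathbb K_h(s-t)f_C(s)f_C(t)\,ds\,dt\Big|\lesssim\int x^2\mathbb K_h(x)\,dx.
$$
This is $O(h^2)=o(n^{-1/2})$. Substitution in (A.4) proves Proposition 1. ∎

## Appendix C. Asymptotic Property of the Rank Score

We prove Proposition 2. Drop the index $k$ and write $h$ for $h'$. Let $b$ range over a closed ball about $b_0$ on which $|b_1|$ is bounded below. By (C3), the densities of $b^\top Z$ are uniformly bounded. Given $\mathbf C=(C_1,\dots,C_N)$, the pairs $(Z_i,Y_i)$ remain independent and identically distributed.

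**The weights.** Put $v_i(t)=I(t\le C_i)/\hat G(t)$, and let $v_i^0$ be the same function with $G$ in place of $\hat G$. Almost surely $w_{ij}=v_i(Y_i)v_j(Y_i)I(Y_i<Y_j)$. Where $\hat G>0$, we have $\sum_iv_i=N$ and $\sum_iv_i^2=N/\hat G$. Exchangeability and the binomial bound $E\{1+N\hat G(t)\}^{-1}\le1/\{NG(t)\}$ therefore give
$$
Ev_1(t)\le1,\qquad Ev_1(t)v_2(t)\le2,\qquad Ev_1(t)^2\le\min\{N,2/G(t)\}\,I(t<\tau). \tag{A.5}
$$
In particular, $\Lambda=\sum_iv_i(Y_i)^2$ has mean at most $2N\sigma_N^2=O(N\log N)$.

Fix $\alpha$ with $1/2<\alpha<(2-\nu')/3$, and note that $\alpha+\nu'<1$. With probability tending to one, $\Lambda\le N^{2\alpha}$. In that case no $w_{ij}$ changes if we redefine every $v_i(t)$ to be zero when $\hat G(t)<N^{-\alpha}$. We do so from now on. Then $v_i\le N^\alpha$ and $\sum_iv_i^2\le N^{1+\alpha}$, and (A.5) still holds.

Let $\hat v_i=v_iN^{-1}\sum_{j\ne i}v_j\le v_i$. For fixed $t<\tau$, $\hat G(t)\to G(t)$, and $P\{\hat G(t)<G(t)/2\}$ is exponentially small. Hence
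$$
\hat v_1(t)\to v_1^0(t)\quad\text{and}\quad v_1(t)v_2(t)\to v_1^0(t)v_2^0(t)\quad\text{in }L^2. \tag{A.6}
$$
By (A.5), (A.6) and dominated convergence, replacing $v_i$ by $v_i^0$ changes $w_{12}$ by $o(1)$ in $L^1$. The law of large numbers for U-statistics then gives $N^{-2}\sum_{i,j}w_{ij}\to\pi$ in probability.

**Conditioning on the follow-up times.** Let $\psi_{ij}$ be the summand in the numerator of (3), and let $\mathcal V(b)=N^{-2}\sum_{i\ne j}\psi_{ij}$. Define
$$
\Phi(z,\omega;h,b)=E\big[(z-Z')\mathbb K_h\{b^\top(z-Z')\}\omega(Y')\big],\qquad \hat\omega_i(y)=\operatorname{sign}(y-Y_i)\hat v_i(y\wedge Y_i).
$$
Apply (A.2) given $\mathbf C$. Since $w_{ij}-w_{ji}=\operatorname{sign}(Y_j-Y_i)(v_iv_j)(Y_i\wedge Y_j)$, it reads
$$
\mathcal V(b)=L(b)-\tfrac12E\{L(b)\mid\mathbf C\}+N^{-2}R(b),\qquad L(b)=N^{-1}\sum_i\Phi(Z_i,\hat\omega_i;h,b). \tag{A.7}
$$

**The remainder.** We have
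$$
\sum_{i\ne j}|\psi_{ij}|^2\le4\Lambda\max_i|Z_i|^2\max_i\Xi_i,\qquad \Xi_i=\sum_{j\ne i}v_j(Y_i)^2\,\mathbb K_h\{b^\top(Z_i-Z_j)\}^2.
$$
By Rosenthal's inequality, a sum of independent variables in $[0,B]$ with total mean at most $B$ has $L^q$ norm $\lesssim B$. This applies to $\Xi_i$, given $(\mathbf C,Z_i,Y_i)$, with $B\lesssim N^{1+\alpha}/h$. It also applies to $\Lambda$, given $\mathbf C$, with $B=N^{2\alpha}$ on the event $\mathcal E=\{E(\Lambda\mid\mathbf C)\le N^{2\alpha}\}$, whose probability tends to one.

A maximum over $i$ costs at most a factor $N^{1/q}$ in $L^q$. Hölder's inequality and Lemma A2 thus give
$$
\|N^{-2}R(b)I_{\mathcal E}\|_q\lesssim N^{1/q-a},\qquad a=(3-3\alpha-\nu')/2>1/2.
$$
The Lipschitz constant of $R$ is $O_p(N^c)$ for some $c$. By Lemma A1, $\sup_b|N^{-2}R(b)|=o_p(N^{-1/2})$.

**One Taylor expansion.** In the integral defining $\Phi$, replace the variable $z_1'$ by $x$, where $b^\top(z-z')=hx$. By (1),
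$$
\Phi(z,\omega;h,b)=|b_1|^{-1}\iint\mathbb K(x)(z-z')f(z',t)E\{\omega(Y)\mid T=t\}\,dx\,\lambda(dz'_{-1},dt).
$$
This formula defines an even function of $h\in[-1,1]$, including $h=0$. We have $\partial_hz_1'=-x/b_1$ and $\nabla_bz_1'=(z-z')/b_1$. So by (C3), $\Phi$ is twice continuously differentiable in $(h,b)$, and its derivatives up to order two are $\lesssim(1+|z|)^3\|\omega\|_\mu$. Here
$$
\|\omega\|_\mu=\int E\{|\omega(Y)|\mid T=t\}\,\bar f\,d\lambda
$$
is the $L^1$ norm for a finite measure $\mu$. Let $\Phi_0$ and $\dot\Phi$ be the value and the $b$-derivative at $(0,b_0)$. The $h$-derivative vanishes there by evenness, so
$$
\Phi(z,\omega;h,b)=\Phi_0(z,\omega)+\dot\Phi(z,\omega)(b-b_0)+O\big\{(1+|z|)^3\|\omega\|_\mu(h^2+|b-b_0|^2)\big\}. \tag{A.8}
$$
By (A.5) and (A.6), $E(\|\hat\omega_1\|_\mu\mid Z_1,Y_1)$ is bounded, and $E(\|\hat\omega_1-\omega_1\|_\mu\mid Z_1,Y_1)\to0$ boundedly. Hence $N^{-1}\sum_i\dot\Phi(Z_i,\hat\omega_i)$ converges in $L^1$ to $E\dot\Phi(Z_1,\omega_1)$, and so does its conditional mean given $\mathbf C$.

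To identify this limit, average over $C_1$ and use symmetry. For $h>0$,
$$
E\Phi(Z_1,\omega_1;h,b)=2\nabla_bE\Big\{I(Y<Y',\,Y<\tau)\int_{-\infty}^{b^\top(Z-Z')/h}\mathbb K(x)\,dx\Big\}.
$$
As $h\downarrow0$, the expectation on the right tends to $\pi Q(b)$, and the left side converges uniformly in $b$. Thus $E\Phi(Z_1,\omega_1;0,b)=2\pi\nabla Q(b)$, so $A$ exists and $E\dot\Phi(Z_1,\omega_1)=2\pi A$.

Put $L_0=N^{-1}\sum_i\Phi_0(Z_i,\hat\omega_i)$. Since $h^2=o(N^{-1/2})$, (A.7) and (A.8) give, uniformly in $b$,
$$
\mathcal V(b)=L_0-\tfrac12E(L_0\mid\mathbf C)+\{\pi A+o_p(1)\}(b-b_0)+O_p(|b-b_0|^2)+o_p(N^{-1/2}). \tag{A.9}
$$

**The leading term.** At $(h,b)=(0,b_0)$, the integral runs over the hyperplane $b_0^\top z'=s$, where $s=b_0^\top z$. By (A.1), for almost every $s$ and all $\omega$,
$$
\Phi_0(z,\omega)=f_S(s)\{z-m(s)\}\int\omega(y)\,dF(y\mid s).
$$
Given $\mathbf C$ and all the $(S_i,Y_i)$, the functions $\hat\omega_i$ are fixed, while the $Z_i-m(S_i)$ are independent and centered. Therefore $E(L_0\mid\mathbf C)=0$. Likewise $\Phi_0(Z_i,\omega_i)=\pi\xi_i$ has mean zero, so $\nabla Q(b_0)=0$. As $Q$ is scale invariant, $b^\top\nabla Q(b)=0$, and differentiating at $b_0$ gives $Ab_0=0$.

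Let $u_i$ be any of $\hat v_i$, $v_i^0$ and $\hat v_i-v_i^0$, and let $L_0[u]$ denote $L_0$ with $u_i$ in place of $\hat v_i$. The square of the integral in its $i$th term is at most $u_i(Y_i)^2+\int u_i(y)^2dF(y\mid S_i)$. These two quantities have the same mean given $(Z_i,\mathbf C)$. Conditional independence of the terms and boundedness of $f_S$ therefore give
$$
E|L_0[u]|^2\lesssim N^{-1}E\{|Z_1|^2u_1(Y_1)^2\}.
$$
Under (C4)(ii), take $u=\hat v$. By (A.5) the bound is $O(\sigma_N^2/N)=o(1/n)$, so $L_0=o_p(n^{-1/2})$.

Under (C4)(i), the choice $u=v^0$ shows that $\xi_i$ has finite variance. For $u=\hat v-v^0$, the bound is $o(1/N)$ by (A.5), (A.6) and dominated convergence. Hence $L_0=\pi N^{-1}\sum_i\xi_i+o_p(N^{-1/2})$.

Now set $b=\hat b$ in (A.9) and divide by $N^{-2}\sum_{i,j}w_{ij}=\pi+o_p(1)$. This proves Proposition 2. ∎

## Appendix D. Asymptotic Properties of the SSL Estimator

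We prove Theorem 1. Proposition 1 gives $\hat{\mathcal P}=\mathcal P$ with probability tending to one, and
$$
\hat b-b_0=|\beta_0|^{-1}(I_p-b_0b_0^\top)(\hat\beta_\delta-\beta_0)+O_p(n^{-1}).
$$
Since $A_kb_0=0$, the two propositions yield
$$
\sqrt n\,\hat{\mathbf S}=Dn^{-1/2}\sum_{i=1}^nU_i+\rho^{1/2}N^{-1/2}\sum_{i=1}^N\xi_i+o_p(1),
$$
with the second sum absent when $\rho=0$. In particular $\hat{\mathbf S}=O_p(n^{-1/2})$, so consistency of the weights gives
$$
\hat\beta_{\rm SSL}=\hat\beta_\delta-\bar W\hat{\mathbf S}+o_p(n^{-1/2}).
$$
This is the expansion in part (a). Its normal limit follows from the central limit theorem, applied separately to the labeled and the unlabeled subjects.

For part (b) it remains to compute $M$, and we shorten the linear algebra of CHWC. Fix $P\in\mathcal P$ and put $D_P=PD$. Then $D_P\beta_0=0$, and $D_P$ has rank $p-1$ because the inverse in (5) exists. Consider the matrices
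$$
I_p-W(P)PD=I_p-\Sigma D_P^\top(D_P\Sigma D_P^\top)^{-1}D_P\qquad\text{and}\qquad\frac{\beta_0\beta_0^\top\Sigma^{-1}}{\beta_0^\top\Sigma^{-1}\beta_0}.
$$
Both fix $\beta_0$, and both annihilate the $p-1$ independent columns of $\Sigma D_P^\top$. These $p$ vectors therefore form a basis, and the two matrices are equal. Averaging over $P$ identifies $M$, and the central limit theorem completes the proof. ∎
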